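\documentclass[10pt, conference, twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}[section]

\title{A Short Proof of the Bounds for Secure Lossless Compression with Coded Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless transmission of a finite-alphabet i.i.d.\ source over a public link is studied, with a private rate-limited helper for the receiver and side information at an eavesdropper. A short, self-contained proof is given for the inner and outer bounds of G\"und\"uz, Erkip and Poor on the compression-equivocation rate region. The customary vanishing slack in the rates is allowed, and one inequality of the converse, known to be false as first stated, is proved in corrected form. The inner bound is obtained with deterministic encoders by time sharing among Slepian-Wolf codes, without joint typicality or the Markov lemma. The outer bound is obtained from the converse without an eavesdropper, by placing a one-time pad in the auxiliary variables. As a consequence, its upper limit on the equivocation rate is shown to equal the entropy of the source given the eavesdropper's side information.
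\end{abstract}

\section{Introduction}
Suppose that a sensor (Alice) reports its measurements to an access point (Bob) over a link that an adversary (Eve) can read. Eve has correlated measurements of her own. A second sensor (Charlie) can help Bob through a private link of limited rate. We want Bob to recover Alice's data while Eve remains as uncertain about it as possible. As in the wiretap channel \cite{Wyner}, her uncertainty is measured by the equivocation rate.

Prabhakaran and Ramchandran \cite{PR} found the least leakage when Bob's side information is uncoded. G\"und\"uz, Erkip and Poor \cite{GEP} introduced the rate-limited helper, and their main theorem gives inner and outer bounds on the achievable rates. Tandon, Ulukus and Ramchandran \cite{TUR} found the exact region when Eve has no side information. Villard and Piantanida \cite{VP} extended the bounds to lossy reconstruction, and noted that one inequality in the converse of \cite{GEP} is incorrect.

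The achievability proofs in \cite{GEP} and \cite{VP} use random codebooks at both encoders, binning and joint typicality. This route needs covering and packing estimates, and a Markov lemma to make two separately chosen codewords jointly typical. It also needs an estimate of Eve's uncertainty given a codeword, since the codeword is not i.i.d.\ with the source. General substitutes for joint typicality include output statistics of random binning \cite{YAG}, the likelihood encoder \cite{SCP} and the Poisson matching lemma \cite{LA}; the first is applied to a related secrecy problem in \cite{GSBP}. The work closest to ours in method is that of Li and El Gamal \cite[Sec.~V]{LE}. They derive the Gelfand-Pinsker theorem by applying their strong functional representation lemma to blocks, and then using ordinary channel coding.

In this paper, we reprove the main theorem of \cite{GEP} for finite-alphabet i.i.d.\ sources, with two necessary repairs to its wording that are explained in Sections \ref{s:model} and \ref{s:main}. When the auxiliary variables are functions of the observations, the inner bound is immediate from Slepian-Wolf coding \cite{SW}. One entropy estimate shows that time sharing among such functions, applied to blocks, gives the whole bound. For the outer bound, we show that the equivocation need not be single-letterized at all. Beyond textbook facts on entropy, probability and convex sets, everything that we use is proved here. The results of \cite{GEP} on uncoded side information are not treated.

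\section{System Model}\label{s:model}
Alice, Charlie and Eve observe $A^N$, $C^N$ and $E^N$, respectively. The triples $(A_i,C_i,E_i)$ are i.i.d.\ with law $p(a,c,e)$ on a finite set $\mathcal{A}\times\mathcal{C}\times\mathcal{E}$. Logarithms are to base 2, and letters of probability zero are discarded.

A code of length $N$ consists of deterministic maps $f_A$, $f_C$ and $g$. Alice sends $J=f_A(A^N)$ publicly, Charlie sends $K=f_C(C^N)$ privately, and Bob outputs $g(J,K)$. An encoder with $M$ possible messages has rate $\frac1N\log M$. The equivocation rate of the code is
\begin{equation}
\tfrac1N H(A^N|J,E^N),
\end{equation}
and its error probability is
\begin{equation}
P_e=P(g(J,K)\neq A^N).
\end{equation}

\begin{defn}\label{d:ach}
A real triple $(R_A,R_C,\Delta)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $N$, some code has rates at most $R_A+\epsilon$ and $R_C+\epsilon$, equivocation rate at least $\Delta-\epsilon$, and $P_e\leq\epsilon$.
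\end{defn}

The definition in \cite{GEP} asks for one $N$ for each $\epsilon$ and has no slack in the three rates. Our converse uses only one $N$ for each $\epsilon$, so it covers that definition. Our direct part covers it whenever the inequalities are strict. On the boundary, the slack cannot be dropped in general.\footnote{Let $A$ be a biased bit and let $C,E$ be constant. The triple $(H(A),0,0)$ satisfies (\ref{rA})--(\ref{rT}) below. With at most $2^{NH(A)}$ messages, the least error probability is positive for each $N$, and by the central limit theorem it is bounded away from zero as $N\to\infty$.}

We use three standard properties of achievable triples.
\begin{enumerate}
\item[(P1)] They form a closed set, which is preserved by raising $R_A$ or $R_C$ and by lowering $\Delta$. This is clear from the definition.
\item[(P2)] They form a convex set. Indeed, if two codes are run on disjoint parts of the sequence, their message lengths and equivocations add, and their error probabilities at most add.
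\item[(P3)] If a triple is achievable for the source whose letters are the blocks $(A^n,C^n,E^n)$, then $1/n$ times that triple is achievable for $(A,C,E)$. Alice sends the fewer than $n$ leftover symbols uncoded.
\end{enumerate}

\section{Coded Side Information at Bob}\label{s:main}
For finite-valued auxiliary random variables $U$ and $V$, the conditions of \cite{GEP} are
\begin{align}
R_A&\geq H(A|V),\label{rA}\\
R_C&\geq I(C;V),\label{rC}\\
\Delta&\leq I(A;V|U)-I(A;E|U),\label{rD}\\
R_A+\Delta&\geq H(A|E).\label{rT}
\end{align}
The right side of (\ref{rD}) equals $H(A|U,E)-H(A|U,V)$, and we use it in this form.

\begin{thm}[G\"und\"uz, Erkip and Poor]\label{t:main}
In the model of Section \ref{s:model}, the following hold.
\begin{enumerate}
\item[(a)] If (\ref{rA})--(\ref{rD}) hold under some law $p(a,c,e)p(u|a)p(v|c)$, then $(R_A,R_C,\Delta)$ is achievable.
\item[(b)] If $(R_A,R_C,\Delta)$ is achievable, then (\ref{rA})--(\ref{rD}) hold for some $U,V$ satisfying the Markov chains $U-A-(C,E)$ and $V-C-(A,E)$.
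\item[(c)] Every code in which Alice's rate is at most $R_A$ and the equivocation rate equals $\Delta$ satisfies (\ref{rT}).
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app}.
\end{IEEEproof}

Part (a) contains the direct part of \cite{GEP}, which also assumes (\ref{rT}), $|\mathcal{U}|\leq|\mathcal{A}|+1$ and $|\mathcal{V}|\leq|\mathcal{C}|+2$.

The converse in \cite{GEP} consists of (b) and the claim that every achievable triple satisfies (\ref{rT}). That claim is false, since $\Delta$ can always be lowered \cite[Remark~7]{VP}. For instance, if $A=C$ is a fair bit and $E$ is constant, then $(0,1,0)$ is achievable. Part (c) is what the argument in \cite{GEP} establishes. By (c), an achievable triple stays achievable when $\Delta$ is replaced by $\max\{\Delta,H(A|E)-R_A\}$, and by (b) it then satisfies all of (\ref{rA})--(\ref{rT}). In particular, all four inequalities hold when $\Delta$ is the largest achievable value for $(R_A,R_C)$.

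The proof also identifies the outer bound explicitly.

\begin{cor}\label{c:outer}
A triple satisfies the conclusion of Theorem \ref{t:main}(b) if and only if $\Delta\leq H(A|E)$ and (\ref{rA})--(\ref{rC}) hold for some $V$ with $V-C-(A,E)$.
\end{cor}
\begin{IEEEproof}
The right side of (\ref{rD}) is at most $H(A|U,E)\leq H(A|E)$. The other direction is the construction (\ref{pad}) in Appendix \ref{app}.
\end{IEEEproof}

As an example, let $C$ and $E$ be constant. The outer bound then contains $(H(A),0,H(A))$. Here Eve sees everything that Bob sees, so by Fano's inequality no positive equivocation rate is achievable.

\section{Conclusion}
We have derived the inner bound of \cite{GEP} by time sharing among Slepian-Wolf codes for functions of source blocks. We have derived the outer bound from the converse without an eavesdropper, and have found that its upper limit on equivocation is just $H(A|E)$. A sharper converse of the same form must therefore restrict the joint law of $U$ and $V$ beyond the two Markov chains.

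\appendices
\section{Proof of Theorem \ref{t:main}}\label{app}

\emph{Inner bound:} We first recall Slepian-Wolf coding \cite{SW}, with Cover's proof \cite{Cover}. For i.i.d.\ finite-valued pairs $(X_i,Y_i)$, any $\epsilon>0$ and all large $N$, there is an index of $X^N$, of rate at most $H(X|Y)+\epsilon$, which together with $Y^N$ determines $X^N$ with error probability at most $\epsilon$.

To see this, list the sequences $x$ with $p(x|Y^N)\geq 1/L$, where $L=2^{N(H(X|Y)+\epsilon/2)}$. The list has at most $L$ entries, and by the law of large numbers it contains $X^N$ with probability tending to one. If indices are assigned independently and uniformly, another entry shares the index of $X^N$ with probability $O(2^{-N\epsilon/2})$. Some fixed assignment is no worse than the average.

This already settles the case of deterministic auxiliaries, using the two-part message of \cite{GEP}.

\begin{lem}\label{l:det}
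If $U$ is a function of $A$ and $V$ is a function of $C$, then the following triple is achievable:
\[
\big(H(A|V),\ H(V),\ H(A|U,E)-H(A|U,V)\big).
\]
\end{lem}
\begin{IEEEproof}
Charlie sends an index of $V^N$ at rate $H(V)+\epsilon$. Alice sends an index $J_1$ of $U^N$ at rate $H(U|V)+\epsilon$ and an index $J_2$ of $A^N$ at rate $H(A|U,V)+\epsilon$. Her total rate is $H(A|V)+2\epsilon$, because $U$ is a function of $A$. Bob decodes $V^N$, $U^N$ and $A^N$ in turn, with $P_e\leq3\epsilon$. Since $J_1$ is a function of $U^N$,
\begin{align*}
&H(A^N|J_1,J_2,E^N)\geq H(A^N|U^N,E^N)-H(J_2)\\
&\qquad\geq N\big[H(A|U,E)-H(A|U,V)-\epsilon\big],
\end{align*}
as required.
\end{IEEEproof}

Next we write a memoryless channel as a mixture of functions with small output entropy. The following is a weak form of the strong functional representation lemma \cite{LE} (see also \cite{HJMR}), and the function $F$ is the one in \cite[Remark~1]{LE}. We estimate its entropy directly by Gibbs' inequality, in place of the analysis of a Poisson process index in \cite{LE}.

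\begin{lem}\label{l:race}
Let $X,Y$ be finite-valued, and let $X^n$ consist of $n$ independent copies of $X$. There is a random function $F:\mathcal{X}^n\to\mathcal{Y}^n$, independent of $X^n$, such that $P(F(x)=y)=\prod_i p(y_i|x_i)$ for all $x,y$, and
\[
H(F(X^n)|F)\leq nI(X;Y)+H(Y|X)+\log n.
\]
\end{lem}
\begin{IEEEproof}
Write $p(y|x)$ and $p(y)$ for the product laws. Let $Z=(Z_y)_{y\in\mathcal{Y}^n}$ be independent exponential variables of mean one, independent of $X^n$. Put
\[
T(x)=\min_{y:\,p(y|x)>0}\frac{Z_y}{p(y|x)},
\]
and let $F(x)$ be the almost surely unique minimizer. The ratios are independent exponentials whose rates $p(y|x)$ sum to one. Hence $F(x)$ has law $p(\cdot|x)$, and $T(x)$ is exponential with mean one.

Let $Y^n=F(X^n)$ and $s=1-1/n$. Define weights $w(y)=p(y)Z_y^{-s}$, with sum $S$. By integration by parts and Jensen's inequality,
\[
\mathbb{E}S=\int_0^\infty\! z^{-s}e^{-z}dz=n\int_0^\infty\! z^{1/n}e^{-z}dz\leq n.
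\]
The law of $Y^n$ given $Z$ depends only on $F$, so
\begin{align}
H(Y^n|F)&=H(Y^n|Z)\leq\mathbb{E}\log\frac{S}{w(Y^n)}\label{g1}\\
&=\mathbb{E}\log S+s\,\mathbb{E}\log T(X^n)\nonumber\\
&\qquad+nH(Y)-(n-1)H(Y|X)\label{g2}\\
&\leq\log n+nI(X;Y)+H(Y|X),\label{g3}
\end{align}
where (\ref{g1}) is Gibbs' inequality, applied given $Z$ to the distribution $w/S$; (\ref{g2}) uses $Z_{Y^n}=T(X^n)\,p(Y^n|X^n)$; and (\ref{g3}) is Jensen's inequality with $\mathbb{E}S\leq n$ and $\mathbb{E}T(X^n)=1$.
\end{IEEEproof}

Now fix $p(u|a)$, $p(v|c)$ and $n$. Take $F$ and $G$ from Lemma \ref{l:race} for the pairs $(A,U)$ and $(C,V)$, independent of each other and of the sources. Set
\[
Q=(F,G),\qquad U^n=F(A^n),\qquad V^n=G(C^n).
\]
Given the sources, $U^n$ and $V^n$ are independent outputs of the two memoryless channels. Thus $(A_i,C_i,E_i,U_i,V_i)$, $1\leq i\leq n$, are exactly i.i.d.\ with law $p(a,c,e)p(u|a)p(v|c)$.

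Conditioned on any one of the finitely many values of $Q$, the sources keep their law, and $U^n$ and $V^n$ are functions of $A^n$ and $C^n$, respectively. So Lemma \ref{l:det} applies to the block source. Averaging over $Q$ by (P2), and then using (P3), we find that $\frac1n(r_A,r_C,d)$ is achievable, where
\begin{align*}
r_A&=H(A^n|V^n,Q),\qquad r_C=H(V^n|Q),\\
d&=H(A^n|U^n,E^n,Q)-H(A^n|U^n,V^n,Q).
\end{align*}
We bound the four entropies by dropping $Q$ from the conditioning or by Lemma \ref{l:race}:
\begin{align*}
H(A^n|V^n,Q)&\leq nH(A|V),\\
H(V^n|Q)&\leq nI(C;V)+o(n),\\
H(A^n|U^n,V^n,Q)&\leq nH(A|U,V),
\end{align*}
and
\begin{align}
&H(A^n|U^n,E^n,Q)\nonumber\\
&\ =H(A^n,E^n)-H(U^n|Q)-H(E^n|U^n,Q)\label{e1}\\
&\ \geq n\big[H(A,E)-I(A;U)-H(E|U)\big]-o(n)\nonumber\\
&\ =nH(A|U,E)-o(n).\label{e2}
\end{align}
Here (\ref{e1}) is the chain rule, since $Q$ is independent of the sources and $(A^n,Q)$ determines $U^n$; and (\ref{e2}) uses $I(A;U)=I(A,E;U)$. Letting $n\to\infty$ and applying (P1) proves (a).

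\medskip
\emph{Outer bound:} We obtain (\ref{rA}) and (\ref{rC}) by the classical argument of Wyner \cite{WynerSI} and Ahlswede and K\"orner \cite{AK}. Let $\mathcal{S}$ be the set of pairs $(H(A|V),I(C;V))$ over all finite-valued $V$ with $V-C-A$. Choosing $V$ amounts to writing $p_C$ as a mixture of posteriors $r=p(\cdot|v)$. Hence $\mathcal{S}$ is the section at $r=p_C$ of the convex hull of the compact set of points
\[
\Big(r,\ H\big(\textstyle\sum_c r(c)\,p_{A|C}(\cdot|c)\big),\ H(C)-H(r)\Big),
\]
where $r$ ranges over the distributions on $\mathcal{C}$. In particular, $\mathcal{S}$ is convex and compact.

Take a code as in Definition \ref{d:ach}, of any length $N$, with $\epsilon<1/2$. Fano's inequality gives $H(A^N|J,K)\leq N\eta$, where $\eta=h(\epsilon)+\epsilon\log|\mathcal{A}|$ and $h$ is the binary entropy. Put $V_i=(K,A^{i-1},C^{i-1})$. This is a function of $C_i$ and of symbols at other times, so $V_i-C_i-A_i$. By the chain rule and the independence of the source letters,
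\begin{align*}
N(R_A+\epsilon+\eta)&\geq H(J)+H(A^N|J,K)\\
&\geq H(A^N|K)\geq\textstyle\sum_i H(A_i|V_i),\\
N(R_C+\epsilon)&\geq I(A^N,C^N;K)\\
&=\textstyle\sum_i I(A_i,C_i;V_i)\geq\sum_i I(C_i;V_i).
\end{align*}
By convexity, $(R_A+\epsilon+\eta,R_C+\epsilon)$ dominates a point of $\mathcal{S}$. Letting $\epsilon\to0$, compactness gives a channel $p(v_0|c)$ whose output $V_0$ satisfies (\ref{rA}), (\ref{rC}) and $V_0-C-(A,E)$. Also $\Delta\leq H(A|E)$, because $H(A^N|J,E^N)\leq NH(A|E)$.

It remains to meet (\ref{rD}). The two Markov chains allow $U$ and $V$ to share randomness, a freedom that Wagner and Anantharam \cite[Sec.~3.1]{WA} used to show that the Berger-Tung outer bound is loose. We use it for a one-time pad. Identify $\mathcal{A}$ with the integers modulo $|\mathcal{A}|$, let $W$ be uniform on $\mathcal{A}$ and independent of $(A,C,E,V_0)$, and put
\begin{equation}
U=A+W,\qquad V=(V_0,W).\label{pad}
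\end{equation}
Appending $W$ to $V_0$ preserves (\ref{rA}), (\ref{rC}) and the chain $V-C-(A,E)$. The variable $U$ is independent of $(A,C,E)$, so $U-A-(C,E)$ holds as well. Since $(U,V)$ determines $A$,
\[
H(A|U,E)-H(A|U,V)=H(A|E)\geq\Delta.
\]
This proves (b). Finally, (c) follows from
\[
NH(A|E)\leq H(J)+H(A^N|J,E^N)\leq N(R_A+\Delta).
\]

\begin{thebibliography}{99}
\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.

\bibitem{PR} V. Prabhakaran and K. Ramchandran, ``On secure distributed source coding,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007.

\bibitem{GEP} D. G\"und\"uz, E. Erkip and H. V. Poor, ``Secure lossless compression with side information,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2008, pp.~169--173; arXiv:0803.1195.

\bibitem{TUR} R. Tandon, S. Ulukus and K. Ramchandran, ``Secure source coding with a helper,'' arXiv:0910.5759.

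\bibitem{VP} J. Villard and P. Piantanida, ``Secure multiterminal source coding with side information at the eavesdropper,'' arXiv:1105.1658.

\bibitem{YAG} M. H. Yassaee, M. R. Aref and A. Gohari, ``Achievability proof via output statistics of random binning,'' arXiv:1203.0730.

\bibitem{SCP} E. C. Song, P. Cuff and H. V. Poor, ``The likelihood encoder for lossy compression,'' arXiv:1408.4522.

\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' arXiv:1812.03616.

\bibitem{GSBP} O. G\"unl\"u, R. F. Schaefer, H. Boche and H. V. Poor, ``Secure and private source coding with private key and decoder side information,'' arXiv:2205.05068.

\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018; arXiv:1701.02827.

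\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, pp.~471--480, 1973.

\bibitem{Cover} T. M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp.~226--228, 1975.

\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, ``The communication complexity of correlation,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2007, pp.~10--23.

\bibitem{WynerSI} A. D. Wyner, ``On source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~3, pp.~294--300, 1975.

\bibitem{AK} R. Ahlswede and J. K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~6, pp.~629--637, 1975.

\bibitem{WA} A. B. Wagner and V. Anantharam, ``An infeasibility result for the multiterminal source-coding problem,'' arXiv:cs/0511103.
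\end{thebibliography}

\end{document}
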